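\documentclass[a4paper,10pt]{article}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathrm{V}}
\newcommand{\hV}{\widehat{\mathrm{V}}}
\newcommand{\Srm}{\mathrm{S}}
\newcommand{\hS}{\widehat{\mathrm{S}}_{n,m}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Short Proof of Concentration for Estimates of\\ Spectral Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration bound of Pandey,
Prashanth and Bhat for the trapezoidal estimate of a spectral risk measure (SRM)
of a bounded random variable. The only probabilistic step is a comparison of
volumes in two nested cubes, and the rest is one-variable calculus. The proof
keeps the original exponent, applies to every admissible grid, and reduces the
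leading factor to $2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Risk-sensitive decisions are often based on the quantiles of a loss $X$. The
$\beta$-quantile $\V_\beta$ is called the value-at-risk (VaR), and its average
over an upper range of levels is the conditional value-at-risk (CVaR). A spectral
risk measure (SRM) \cite{acerbi} lets the user weight the levels through a
risk-aversion function $\varphi$:
\begin{equation}
\label{eq:srm}
\Srm=\int_0^1\varphi(\beta)\V_\beta\,d\beta .
\end{equation}
Pandey, Prashanth and Bhat \cite{pandey} estimate $\Srm$ from $n$ samples by
applying the trapezoidal rule, with $m$ sub-intervals, to the empirical quantiles.
Their main result \cite[Theorem 1]{pandey} concerns bounded $X$. Once $m$ is large
enough, it bounds the probability of an error above $\epsilon$ by a term
exponentially small in $n\epsilon^2$, times a factor of order $1/\epsilon$ or
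$1/\sqrt\epsilon$.

This paper gives a simpler proof of that theorem. First, we control all empirical
quantiles at once, by enlarging the cube $[0,1]^n$ to $[-\lambda,1]^n$ and
comparing volumes. Second, we choose $\lambda$ by an explicit formula, after which
two second derivatives give the required exponent. No concentration inequality is
quoted, and no martingale, saddle point or union bound over the grid is used.
Third, we obtain the leading factor $2$, whatever the values of $m$ and
$\epsilon$. The printed statement in \cite{pandey} needs two small corrections,
which we describe after Theorem~\ref{thm:main} and justify by counterexamples.

The proof in \cite{pandey} imports a bound for a single quantile from
\cite{kolla}. There it is deduced from the Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality, although Hoeffding's inequality would suffice. A union bound then
gives the leading factor $4m$. This equals the stated factor when $m$ is exactly
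at its lower threshold, but exceeds it for every larger $m$, so finer grids need
another argument. We keep from \cite{pandey} the splitting of the error into a
quadrature part and a sampling part. Later bounds \cite{prashanth,liang} rest on
quoted inequalities for the Wasserstein or supremum distance, and concern the SRM
of the empirical distribution rather than the trapezoidal estimate.

Passing from a confidence band to a bound on a risk measure is a known idea
\cite{thomas,liang}. Our band, Lemma~\ref{lem:var}, is also known: it is the DKW
inequality \cite{dkw} with Massart's constant \cite{massart}, written for
quantiles. It holds all the probabilistic difficulty of the theorem, and the
simplification lies in its proof. Massart's proof is long. Reeve \cite{reeve}
found a much shorter one, which also gives local refinements. He applies Doob's
inequality to a reverse martingale, finds a saddle point using implicit functions
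and the intermediate value theorem, and finishes with a Pinsker-type inequality.
The weights $(1+\lambda/u)^j$ below are those of Reeve's martingale, and our
convexity step is a counterpart of a concavity step in his proof. Here the weights
appear directly as ratios of volumes, and the formula for $\lambda$ removes the
search for a saddle point. Splitting a crossing event by its extreme crossing
index is classical \cite{birnbaum}. Le Boudec \cite{leboudec} has recently given
another elementary proof of the DKW inequality, presented as simpler than Reeve's.
We have seen only part of its abstract, so we cannot compare the two arguments in
detail or exclude an overlap.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:bounded} states the
estimate and the theorem. Section~\ref{sec:proofs} contains the proof, and
Section~\ref{sec:concl} concludes. The appendices supply the standard error bound
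for the trapezoidal rule and the two counterexamples.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $X$ takes its values in an interval $[a,b]\subseteq[-B,B]$, on which
it has a density $f\ge 1/\delta_1>0$. Its distribution function $F$ is then an
increasing bijection from $[a,b]$ to $[0,1]$, and $\V_\beta=F^{-1}(\beta)$ for
$\beta\in[0,1]$. Since $|F(x)-F(y)|\ge|x-y|/\delta_1$ on $[a,b]$, the map
$\beta\mapsto\V_\beta$ is $\delta_1$-Lipschitz. In particular, $b-a\le\delta_1$.

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics
$X_{(1)}\le\dots\le X_{(n)}$. The empirical VaR is
\[
\hV_{n,\beta}=X_{(\lceil n\beta\rceil)}\quad(0<\beta\le1),
\qquad \hV_{n,0}=X_{(1)} .
\]
Thus both quantile functions are defined at $\beta=0$ by their right limits. The
variables $U_i=F(X_i)$ are independent and uniform on $[0,1]$, and
$U_{(j)}=F(X_{(j)})$.

\section{Distributions with bounded support}
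\label{sec:bounded}
\subsection{Estimation scheme}
For an integer $m\ge1$, put $\beta_k=k/m$ and write the trapezoidal rule as
\[
T_m(\psi)=\frac1m\sum_{k=1}^m\frac{\psi(\beta_{k-1})+\psi(\beta_k)}{2}.
\]
This is a convex combination of $\psi(\beta_0),\dots,\psi(\beta_m)$. The estimate
of \cite{pandey} is
\[
\hS=T_m(\widehat\psi),\qquad\text{where }
\widehat\psi(\beta)=\varphi(\beta)\hV_{n,\beta}.
\]

\subsection{Concentration bounds}
We use the two smoothness assumptions of \cite{pandey}, with $C_1>0$.

\medskip
\noindent\textbf{(A1)} On $[0,1]$, $|\varphi|\le C_1$ and $|\varphi'|\le C_2$.

\smallskip
\noindent\textbf{(A1$'$)} On $[0,1]$, $|\varphi|\le C_1$, $|\varphi'|\le C_2$ and
$|\varphi''|\le C_3$.

\medskip
The exponent depends on the density near the quantiles $\V_{\beta_k}$. Let
$c=\min\{c_0,\dots,c_m\}$, where $c_k\ge0$ is any number such that
\begin{equation}
\label{eq:ck}
|F(x)-\beta_k|\ge\sqrt{c_k}\,|x-\V_{\beta_k}|
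\quad\text{whenever } x\in[a,b]\text{ and }
|\varphi(\beta_k)|\,|x-\V_{\beta_k}|=\frac\epsilon2 .
\end{equation}
In words, $\sqrt{c_k}$ is a lower bound for the average of $f$ over each of at
most two intervals adjacent to $\V_{\beta_k}$. The constants used in
\cite{pandey}, which come from the proof of \cite[Proposition 2]{kolla}, satisfy
\eqref{eq:ck}. So does the explicit choice $c_k=1/\delta_1^2$.

\begin{theorem}[\textbf{SRM concentration}]
\label{thm:main}
Let $X$ be as in Section~\ref{sec:prelim}, and let $\epsilon>0$. Suppose that one
of the following holds.

\smallskip
\noindent\textbf{(i)} (A1) is satisfied, $K_1\ge BC_2+\delta_1C_1$, and
$m\ge K_1/(2\epsilon)$.

\smallskip
\noindent\textbf{(ii)} (A1$'$) is satisfied, $|f'|/f^3\le\delta_2$ on $(a,b)$,
$K_2\ge BC_3+2\delta_1C_2+\delta_2C_1$, and $m\ge\sqrt{K_2/(6\epsilon)}$.

\smallskip
\noindent Then, for every $n\ge1$,
\begin{equation}
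\label{eq:main}
\Prob\left(|\Srm-\hS|>\epsilon\right)
\le 2\exp\left(-\frac{nc\epsilon^2}{2C_1^2}\right).
\end{equation}
In case (i), the leading factor $2$ may be replaced by $2K_1/\epsilon$. In case
(ii), it may be replaced by $\sqrt{8K_2/(3\epsilon)}$ whenever
$\epsilon\le 2K_2/3$.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:proof-main}.
\end{proof}

The last two assertions are the bounds of \cite[Theorem 1]{pandey}. We read the
lower bound on $f$ in that theorem as a bound on the supporting interval, since it
cannot hold on a half-line. The two corrections are as follows, and
Appendix~\ref{app:examples} shows that the statement fails without either of them.

First, $B$ must bound $|X|$, and not only $X$. The proof in \cite{pandey} also
needs this, to bound the derivatives of $\varphi(\beta)\V_\beta$.

Second, the factor $A=\sqrt{8K_2/(3\epsilon)}$ is printed with no restriction on
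$\epsilon$, but the resulting bound is false in general when $A<1$. The derivation
in \cite{pandey} takes $A=4m$, so it applies only when $A\ge4$.
Theorem~\ref{thm:main} covers $A\ge2$. For $1<A<2$, raising \eqref{eq:main} to the
power $\log_2A\in(0,1)$ gives the printed bound with $c\log_2A$ in place of $c$.
The bound \eqref{eq:main} itself needs no restriction on $\epsilon$.

\section{Convergence proofs}
\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}
We use one lemma for the quadrature error and one for the sampling error.

\begin{lemma}[\textbf{Trapezoidal rule}]
\label{lem:trap}
Let $\psi$ be $K_1$-Lipschitz on $[0,1]$. Then
$|T_m(\psi)-\int_0^1\psi|\le K_1/(4m)$. If also $|\psi''|\le K_2$ on $(0,1)$, then
$|T_m(\psi)-\int_0^1\psi|\le K_2/(12m^2)$.
\end{lemma}
\begin{proof}
This is one integration by parts, carried out in Appendix~\ref{app:trap}.
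\end{proof}

\begin{lemma}[\textbf{VaR concentration at all levels}]
\label{lem:var}
Let $t>0$. With probability at least $1-2e^{-2nt^2}$, we have
$|F(\hV_{n,\beta})-\beta|<t$ for all $\beta\in[0,1]$.
\end{lemma}
\begin{proof}
The proof is given in Section~\ref{sec:proof-var}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $\psi(\beta)=\varphi(\beta)\V_\beta$. By (A1),
\begin{equation}
\label{eq:lip}
|\varphi(\beta)x-\varphi(\gamma)y|\le BC_2|\beta-\gamma|+C_1|x-y|
\qquad(\beta,\gamma\in[0,1],\ x,y\in[a,b]),
\end{equation}
so $\psi$ is $(BC_2+\delta_1C_1)$-Lipschitz. In case (ii), differentiating the
inverse function gives $\V'=1/f(\V)$ and $\V''=-f'(\V)/f(\V)^3$, and so
$|\psi''|=|\varphi''\V+2\varphi'\V'+\varphi\V''|\le K_2$. In either case,
Lemma~\ref{lem:trap} and the condition on $m$ give
$|\Srm-T_m(\psi)|\le\epsilon/2$.

Suppose that $|\Srm-\hS|>\epsilon$. Then $|T_m(\widehat\psi-\psi)|>\epsilon/2$.
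As $T_m$ is a convex combination, some $k$ satisfies
$|\varphi(\beta_k)|\,|\hV_{n,\beta_k}-\V_{\beta_k}|>\epsilon/2$. Choose $x$ between
$\V_{\beta_k}$ and $\hV_{n,\beta_k}$ with
$|\varphi(\beta_k)|\,|x-\V_{\beta_k}|=\epsilon/2$. By monotonicity of $F$ and
\eqref{eq:ck},
\[
|F(\hV_{n,\beta_k})-\beta_k|\ge|F(x)-\beta_k|\ge\frac{\sqrt c\,\epsilon}{2C_1}.
\]
Lemma~\ref{lem:var} with $t=\sqrt c\,\epsilon/(2C_1)$ now gives \eqref{eq:main}.
(If $c=0$, then \eqref{eq:main} is trivial.)

The two alternative leading factors are at least $2$, except in case (i) with
$\epsilon>K_1$. In that case the probability is zero. Indeed, $\Srm$ and $\hS$ are
both averages of numbers $\varphi(\beta)x$ with $x\in[a,b]$, and any two such
numbers differ by at most $K_1$, by \eqref{eq:lip} and $b-a\le\delta_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:var}}
\label{sec:proof-var}
\begin{proof}
Put $u_j=j/n-t$ for $1\le j\le n$. It suffices to show that
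\begin{equation}
\label{eq:one}
\Prob\left(U_{(j)}\le u_j\text{ for some }j\right)\le e^{-2nt^2}.
\end{equation}
To see this, apply \eqref{eq:one} to the samples $(U_i)$ and $(1-U_i)$. With
probability at least $1-2e^{-2nt^2}$, we get $j/n-t<U_{(j)}<(j-1)/n+t$ for all
$j$. The lemma follows, since $F(\hV_{n,\beta})=U_{(j)}$ for an index $j$ with
$(j-1)/n\le\beta\le j/n$.

\medskip
\noindent\emph{Step 1: enlarge the cube.}
Let $E_j$ be the set of $x\in\mathbb R^n$ for which $j$ is the largest index with
$x_{(j)}\le u_j$, and let $p_j=\vol(E_j\cap[0,1]^n)$. The sets $E_j$ are disjoint,
and the probability in \eqref{eq:one} equals $\sum_{j:\,u_j>0}p_j$.

A point of $E_j$ has exactly $j$ coordinates in $(-\infty,u_j]$, since one more
would give $x_{(j+1)}\le u_j<u_{j+1}$. These $j$ coordinates can be moved freely
within $(-\infty,u_j]$ without leaving $E_j$, because such a move does not change
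the number of coordinates that are at most $u_i$, for any $i\ge j$. Hence $E_j$ is
a disjoint union, over the $j$-element sets $I$ of coordinates, of products
$(-\infty,u_j]^I\times D_I$ with $D_I\subseteq(u_j,\infty)^{I^c}$.

Let $\lambda>0$ and $u_j>0$. Passing from $[0,1]^n$ to $[-\lambda,1]^n$ stretches
the $j$ factors $[0,u_j]$ of each product to $[-\lambda,u_j]$, and leaves the
remaining factor unchanged. So $E_j$ occupies volume $(1+\lambda/u_j)^jp_j$ in the
larger cube, and disjointness gives
\begin{equation}
\label{eq:vol}
\sum_{j:\,u_j>0}\left(1+\frac\lambda{u_j}\right)^{j}p_j\le(1+\lambda)^n .
\end{equation}

\noindent\emph{Step 2: choose $\lambda$.}
Since $j=n(u_j+t)$, the bound \eqref{eq:one} follows from \eqref{eq:vol} once we
find $\lambda>0$ with
\begin{equation}
\label{eq:lambda}
(u+t)\log\left(1+\frac\lambda u\right)\ge\log(1+\lambda)+2t^2
\qquad\text{for all }u>0 .
\end{equation}
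The function $g(r)=r/(e^r-1)$ on $(0,\infty)$ has $g'<0$, because
$1/g(r)=\int_0^1e^{rs}\,ds$. It is convex, because
\[
g''(r)=\frac{e^r\left((r-2)e^r+r+2\right)}{(e^r-1)^3}
=\frac{e^r}{(e^r-1)^3}\sum_{k\ge3}\frac{(k-2)r^k}{k!}>0 .
\]
Take
\[
\lambda=-\frac{t}{g'(4t)}>0,\qquad q=\frac{\lambda}{e^{4t}-1}.
\]
In the variable $r=\log(1+\lambda/u)$, the left side of \eqref{eq:lambda} is
$\lambda g(r)+tr$. This function is convex and its derivative vanishes at $r=4t$,
so it is at least $\lambda g(4t)+4t^2=4tq+4t^2$.

For the right side we use the calculation behind Hoeffding's lemma
\cite{hoeffding}. The function $\ell(r)=\log(1+q(e^r-1))$ on $[0,\infty)$
satisfies $\ell(0)=0$, $\ell'(0)=q$ and $\ell''=\ell'(1-\ell')\le1/4$. Therefore
$\log(1+\lambda)=\ell(4t)\le4tq+2t^2$, and the right side of \eqref{eq:lambda} is
at most $4tq+4t^2$.
\end{proof}

\section{Conclusions}
\label{sec:concl}
The concentration bound for the trapezoidal SRM estimate follows from the volume
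inequality \eqref{eq:vol} and elementary calculus. Because all levels are
controlled together, refining the grid costs nothing in the leading factor. We
have not revisited the extensions in \cite{pandey} to truncated Gaussian and
exponential samples.

\begin{thebibliography}{99}
\bibitem{acerbi}
C.~Acerbi. Spectral measures of risk: a coherent representation of subjective risk
aversion. \emph{Journal of Banking \& Finance}, 26:1505--1518, 2002.

\bibitem{birnbaum}
Z.~W. Birnbaum and F.~H. Tingey. One-sided confidence contours for probability
distribution functions. \emph{Annals of Mathematical Statistics}, 22:592--596,
1951.

\bibitem{cruz}
D.~Cruz-Uribe and C.~J. Neugebauer. An elementary proof of error estimates for the
trapezoidal rule. \emph{Mathematics Magazine}, 76:303--306, 2003.

\bibitem{dkw}
A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz. Asymptotic minimax character of the
sample distribution function and of the classical multinomial estimator.
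\emph{Annals of Mathematical Statistics}, 27:642--669, 1956.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kolla}
R.~K. Kolla, Prashanth L.~A., S.~P. Bhat and K.~Jagannathan. Concentration bounds
for empirical conditional value-at-risk: the unbounded case. arXiv:1808.01739.

\bibitem{leboudec}
J.-Y. Le Boudec. An elementary proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality. arXiv:2607.04387, 2026.

\bibitem{liang}
H.~Liang and Z.-Q. Luo. A distribution optimization framework for confidence
bounds of risk measures. arXiv:2306.07059, 2023.

\bibitem{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem{pandey}
A.~K. Pandey, Prashanth L.~A. and S.~P. Bhat. Estimation of spectral risk
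measures. arXiv:1912.10398, December 2019. Our comments refer to this version; a
later one appeared in the proceedings of AAAI 2021.

\bibitem{prashanth}
Prashanth L.~A. and S.~P. Bhat. A Wasserstein distance approach for concentration
of empirical risk estimates. arXiv:1902.10709.

\bibitem{reeve}
H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality. arXiv:2403.16651, 2024.

\bibitem{thomas}
P.~S. Thomas and E.~Learned-Miller. Concentration inequalities for conditional
value at risk. In \emph{International Conference on Machine Learning}, 2019.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:trap}}
\label{app:trap}
\begin{proof}
The argument is standard; compare \cite{cruz}. Let $[z-h,z+h]$ be one of the $m$
sub-intervals, so that $h=1/(2m)$. A Lipschitz function is absolutely continuous,
and integration by parts gives
\[
h\bigl(\psi(z-h)+\psi(z+h)\bigr)-\int_{z-h}^{z+h}\psi
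=\int_{-h}^{h}s\,\psi'(z+s)\,ds .
\]
The right side is at most $K_1h^2$ in absolute value. If $|\psi''|\le K_2$,
replace $\psi'(z+s)$ by $\psi'(z+s)-\psi'(z)$. This leaves the integral unchanged
and bounds its absolute value by $K_2\int_{-h}^hs^2\,ds=2K_2h^3/3$. Summing over
the sub-intervals gives both claims.
\end{proof}

\section{Why the two corrections are needed}
\label{app:examples}
\paragraph{An upper bound on $X$ is not enough.}
Let $X$ be uniform on $[-7,-6]$ and let $\varphi(\beta)=3\beta^2$. If only
$X\le B$ were required, part (i) would allow $B=0$, $\delta_1=1$, $C_1=K_1=3$,
$\epsilon=3/2$ and $m=1$. But $\Srm\ge-7$, while
$\widehat{\mathrm S}_{n,1}=\frac32X_{(n)}\le-9$. The error exceeds $\epsilon$ with
probability one for every $n$, so no exponential decay is possible.

\paragraph{The factor in part (ii) cannot be below one.}
Let $X$ be uniform on $[0,1]$, let $\varphi\equiv1$, and let $n=m=1$. We may take
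$C_2=C_3=\delta_2=0$, so every $K_2>0$ satisfies the required lower bound. Given
$A\in(0,1)$, choose $0<\epsilon<(1-A)/2$ and $K_2=3A^2\epsilon/8$. Then
$\sqrt{K_2/(6\epsilon)}=A/4\le m$ and $\sqrt{8K_2/(3\epsilon)}=A$. However,
\[
\Prob\left(|\Srm-\widehat{\mathrm S}_{1,1}|>\epsilon\right)
=\Prob\left(|X_1-\tfrac12|>\epsilon\right)=1-2\epsilon>A ,
\]
so the unrestricted bound fails for every $c\ge0$.

\end{document}
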